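\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oe}{\mathcal{O}}
\newcommand{\Se}{\mathcal{S}}
\newcommand{\Fe}{\mathcal{F}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cupper}{\overline{C}}
\newcommand{\Clower}{\underline{C}}
\newcommand{\Vupper}{\overline{V}}

\begin{document}

\title{\bf Linear Time Algorithms, Extended Formulations and Undecidability for Unit Commitment Problems with a Fixed Fleet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unit commitment with ramping limits is solvable in polynomial time, and has compact extended formulations, when a single generator is scheduled. The known hardness results let the number of generators grow. This paper studies the case in between: a fixed fleet of generators that must jointly meet a load, with integer data and piecewise linear costs. For a deterministic load over $T$ periods, we give an $\Oe(T)$ time algorithm and an extended formulation of size $\Oe(T)$ for every fleet. On a scenario tree with $N$ nodes, we obtain time and size $\Oe(N)$ for every fleet of at most three generators. Our main result is that three is the limit. We construct one fleet of four generators for which feasibility on a scenario tree is NP-complete, although the loads come from a fixed finite set, and for which extended formulations need size $2^{\Omega(\sqrt N/\log N)}$. When the load follows a finite Markov chain, it is undecidable whether this fleet can meet the load forever, whereas the same question takes polynomial time for three generators. For suitable larger fixed fleets, the finite-horizon Markov problem is NEXPTIME-complete, and the infinite-horizon problem is undecidable even without commitment decisions.
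\end{abstract}

\section{Introduction}

In the unit commitment (UC) problem, an operator chooses which generators run in each period and how much each of them produces, so that the load is met at least cost. Every generator has capacity bounds, minimum-up/-down times, and ramping limits. The ramping limits tie together the continuous decisions of different periods. Following Guan, Pan and Zhou \cite{GPZ}, we write single-UC for the problem of one generator facing prices, and multi-UC for the problem of several generators facing a load.

Single-UC is well understood. Frangioni and Gentile \cite{FG} solved it in $\Oe(T^3)$ time for $T$ periods and convex quadratic costs. Convex hull formulations of polynomial size were given in \cite{KOW,GPZ,BFGT}. For piecewise linear costs, \cite{GPZ} found an optimality condition: the outputs can be restricted to a finite set that does not grow with the horizon. For a given generator, this yields an $\Oe(T)$ time algorithm, an $\Oe(N)$ time algorithm on a scenario tree with $N$ nodes, and extended formulations of the same sizes. Recent polyhedral studies \cite{TPL,EAWM} also derive their convex hull results for one generator.

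Single-UC is studied largely as a step towards multi-UC, about which much less is known. Bendotti, Fouilhoux and Rottner \cite{BFR} proved that multi-UC is strongly NP-hard when the number of generators is part of the input. They also proved that it is polynomial for a fixed number of generators if minimum-up/-down times are the only constraints between periods. With ramping limits the state of the fleet is a continuous vector, and that result no longer applies.

The gap matters most under uncertainty. Multistage stochastic UC goes back to \cite{TBL}. Because of ramping limits, a fleet may be able to serve every scenario separately and yet have no nonanticipative dispatch \cite{LSLZ}. Multistage algorithms such as \cite{ZAS} discretize the outputs. One would like to know when a discretization is exact, and whether anything can replace it when it is not.

We answer these questions for a \emph{fixed fleet}, meaning that the number of generators and their physical parameters are integer constants. The input consists of the integer loads and the costs. There is one bus and no reserve requirement, so the generators interact only through the power balance. Our results are the following; see also Table~\ref{tab}.

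\begin{itemize}
\item[(1)] In Section~\ref{sec:det}, we show that deterministic multi-UC has an optimal solution with integer outputs, for any number of generators. This gives an $\Oe(T)$ time algorithm and an extended formulation of size $\Oe(T)$.
\item[(2)] In Section~\ref{sec:three}, we prove the same optimality condition on scenario trees for at most three generators, with time and size $\Oe(N)$.
\item[(3)] In Section~\ref{sec:four}, we construct a fleet of four generators that a scenario tree can force to carry out computations on a real number. For this fleet, feasibility is NP-complete and no extended formulation of polynomial size exists.
\item[(4)] In Section~\ref{sec:markov}, the load follows a finite Markov chain. Whether it can be met forever is decidable in polynomial time for three generators and undecidable for our fleet of four. It is also undecidable for a fleet of $19$ generators that are always online. For another fixed fleet, the finite-horizon problem is NEXPTIME-complete, so it has no polynomial time algorithm, unconditionally.
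\end{itemize}

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\hline
Load & At most three generators & Four generators\\
\hline
Deterministic & $\Oe(T)$ & $\Oe(T)$\\
Scenario tree & $\Oe(N)$ & NP-complete\\
Markov chain, finite horizon & polynomial & PSPACE-hard\\
Markov chain, infinite horizon & polynomial & undecidable\\
\hline
\end{tabular}
\caption{Deciding feasibility for a fixed fleet. The upper bounds hold for every fleet. The three hardness results hold for one and the same fleet.}\label{tab}
\end{table}

As far as we know, these are the first hardness results for UC with a fixed fleet, and the first undecidability results for UC or for economic dispatch. Decision problems under uncertainty \cite{Pap} and control problems \cite{BT} are known to be hard in general, and piecewise affine maps in low dimension can simulate Turing machines \cite{Moore,KCG}. In those results the reduction is free to design the dynamics. Here the dynamics are bounds and ramping limits, and only the load can be chosen. The main work is to show that the load alone can program the fleet (Lemmas~\ref{lem:fleet}--\ref{lem:hold} and Proposition~\ref{prop:one}). The encodings that we then run on the fleet use known ideas, which are credited where they appear.

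\section{Deterministic Multi-UC with Any Number of Generators}\label{sec:det}

We use the generator model of \cite{GPZ}. There are $G$ generators. Generator $g$ has output bounds $\Clower_g$ and $\Cupper_g$ when online, ramping limit $V_g$, start-up/shut-down ramping limit $\Vupper_g$, and minimum-up and minimum-down times $L_g$ and $\ell_g$. These nonnegative integers, with $L_g,\ell_g\ge1$, make up the \emph{fleet}. The variables $x_{gt}$, $y_{gt}$ and $u_{gt}$ are the output, the online status and the start-up indicator in period $t$. Before period $1$, each generator has been offline for at least $\ell_g$ periods. Given integer loads $d_t$, the problem is
\begin{subequations}\label{uc}
\begin{align}
\min\quad & \sum_{t=1}^T\sum_{g=1}^G\Big(\overline U_g u_{gt}+\underline U_g(y_{g,t-1}-y_{gt}+u_{gt})+f_{gt}(x_{gt},y_{gt})\Big)\\
\text{s.t.}\quad & \textstyle\sum_{g=1}^G x_{gt}=d_t,\\
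& y_{gt}-y_{g,t-1}\le y_{gk},\qquad t\le k\le\min\{T,t+L_g-1\},\label{minup}\\
& y_{g,t-1}-y_{gt}\le 1-y_{gk},\qquad t\le k\le\min\{T,t+\ell_g-1\},\label{mindown}\\
& y_{gt}-y_{g,t-1}\le u_{gt}\le\min\{y_{gt},1-y_{g,t-1}\},\\
& \Clower_g y_{gt}\le x_{gt}\le\Cupper_g y_{gt},\\
& x_{gt}-x_{g,t-1}\le V_g y_{g,t-1}+\Vupper_g(1-y_{g,t-1}),\\
& x_{g,t-1}-x_{gt}\le V_g y_{gt}+\Vupper_g(1-y_{gt}),\\
& y_{gt},u_{gt}\in\{0,1\},\qquad x_{g0}=y_{g0}=0,
\end{align}
\end{subequations}
with the constraints imposed for all $g$ and $t$. Here $\overline U_g$ and $\underline U_g$ are start-up and shut-down costs. Each $f_{gt}(\cdot,1)$ is continuous and piecewise linear with integer breakpoints, and it need not be convex. The outputs $x_{gt}$ are real variables. A feasible solution is called a \emph{schedule}. Running times count arithmetic operations and cost evaluations.

\subsection{An Optimality Condition}

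The next lemma says that ramp-constrained dispatch is a network flow problem. Its proof uses the classical device of differencing consecutive rows \cite{VW}. We do not know a reference for the statement, but it is elementary and may well be known.

\begin{lemma}\label{lem:flow}
Consider a polytope in $\R^{G\times T}$ defined by integer bounds on the variables $x_{gt}$, integer bounds on the differences $x_{gt}-x_{g,t-1}$, and equations $\sum_g x_{gt}=d_t$ with $d_t\in\Z$. Its extreme points are integral.
\end{lemma}
\begin{proof}
Put $x_{g0}=0$ and $d_0=0$, and introduce $r_{gt}=x_{gt}-x_{g,t-1}$. The polytope is the projection of the polytope given by integer bounds on $x$ and $r$ and the equations
\[
x_{g,t-1}+r_{gt}-x_{gt}=0\quad\text{for all }g,t,\qquad
-\sum_g r_{gt}=d_{t-1}-d_t\quad\text{for all }t .
\]
Each column of this system has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. Hence the matrix is totally unimodular.
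\end{proof}

A \emph{rounding} of a schedule $(x,y,u)$ is a schedule $(\hat x,y,u)$ with $\hat x$ integral and $\lfloor x\rfloor\le\hat x\le\lceil x\rceil$.

\begin{proposition}\label{prop:det}
Every schedule of \eqref{uc} is a convex combination of its roundings. In particular, if \eqref{uc} is feasible, then it has an optimal solution with integer outputs.
\end{proposition}
\begin{proof}
Fix $y$ and $u$, add the bounds $\lfloor x\rfloor\le\hat x\le\lceil x\rceil$, and apply Lemma~\ref{lem:flow}. The cost is affine within these bounds, so some rounding costs no more than the given schedule.
\end{proof}

\subsection{An $\Oe(T)$ Time Algorithm and an Extended Formulation}

We can now follow the route taken for one generator in \cite{GPZ}; see also \cite{MRC}. A \emph{state} records, for each generator, its integer output, its status, and the time spent in that status, capped at $L_g$ or $\ell_g$. The set $\Se$ of states satisfies
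\[
|\Se|\le\prod_{g=1}^G\big(\ell_g+L_g(\Cupper_g-\Clower_g+1)\big),
\]
which is a constant for a fixed fleet. Let $i_0$ be the initial state. Let $S_t(i)$ be the set of states that may follow state $i$ and have total output $d_t$. Write $x(j)$ and $y(j)$ for the outputs and statuses in state $j$. Write $u(i,j)$ for the start-up indicators of the transition from $i$ to $j$, and $E_{tij}$ for its cost in period $t$. The Bellman equations are
\begin{equation}\label{bell}
F_t(i)=\min_{j\in S_t(i)}\{E_{tij}+F_{t+1}(j)\},\qquad F_{T+1}\equiv0,
\end{equation}
where $\min\emptyset=+\infty$. With a variable $w_{tij}\ge0$ for each $j\in S_t(i)$, the associated formulation is
\begin{subequations}\label{ef}
\begin{align}
&\textstyle\sum_j w_{1i_0j}=1,\qquad \sum_j w_{1ij}=0\quad(i\ne i_0),\\
&\textstyle\sum_j w_{tij}=\sum_k w_{t-1,k,i}\qquad(i\in\Se,\ t\ge2),\\
&\textstyle(x_t,y_t,u_t)=\sum_{i,j}\big(x(j),y(j),u(i,j)\big)\,w_{tij}\qquad(t\ge1).
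\end{align}
\end{subequations}

\begin{theorem}\label{thm:det}
For every fixed fleet, deterministic multi-UC can be solved in $\Oe(T)$ time. The system \eqref{ef} has size $\Oe(T)$ and projects onto the convex hull of the schedules. The minimum of $\sum E_{tij}w_{tij}$ over this system is the optimal cost.
\end{theorem}
\begin{proof}
Schedules with integer outputs correspond to sequences of states that start at $i_0$ and follow the sets $S_t$. By Proposition~\ref{prop:det}, the optimal cost is $F_1(i_0)$, which \eqref{bell} computes in $\Oe(|\Se|^2T)$ steps.

Each such sequence gives a binary solution $w$ of \eqref{ef} with the same cost. By Proposition~\ref{prop:det}, the projection therefore contains every schedule. Conversely, let $w$ satisfy \eqref{ef}. Start at $i_0$, and in period $t$ move from $i$ to $j$ with probability $w_{tij}/\sum_{j'}w_{tij'}$. By induction on $t$, this transition occurs with probability $w_{tij}$. So $(x,y,u)$ is the mean of a random schedule whose mean cost is $\sum E_{tij}w_{tij}$.
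\end{proof}

\section{Stochastic Multi-UC with Three Generators}\label{sec:three}

Now let the data be revealed along a scenario tree with $N$ nodes and root $1$. Node $m$ stands for the information available in its period. It has a parent $m^-$, a probability $p_m>0$, an integer load $d_m$ and costs $f_{gm}$. Stochastic multi-UC is problem \eqref{uc} with $t$ replaced by $m$, with $t-1$ replaced by $m^-$, and with the cost at node $m$ weighted by $p_m$. In \eqref{minup} and \eqref{mindown}, the index $k$ ranges over $m$ and its descendants at most $L_g-1$ and $\ell_g-1$ levels below $m$, respectively. Thus a schedule assigns decisions to the nodes so that the constraints of \eqref{uc} hold along every path from the root.

\subsection{An Optimality Condition}

\begin{proposition}\label{prop:three}
If $G\le3$, then every schedule on a scenario tree is a convex combination of its roundings. In particular, a feasible instance has an optimal solution with integer outputs.
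\end{proposition}
\begin{proof}
Fix a schedule, and let $x_m\in\R^G$ be its output vector at node $m$. Let $Q_m$ be the set of integer vectors between $\lfloor x_m\rfloor$ and $\lceil x_m\rceil$ with sum $d_m$. By Lemma~\ref{lem:flow} with one period, $x_m\in\operatorname{conv}(Q_m)$. Up to translation, $Q_m$ is a set of $0/1$ vectors with a common sum. For $G\le3$ such vectors are affinely independent. Hence there is a \emph{unique} probability distribution $\mu_m$ on $Q_m$ with mean $x_m$.

For $m\ne1$, apply Lemma~\ref{lem:flow} to the two nodes $m^-$ and $m$, with $y$ fixed. It gives a distribution $\nu_m$ with mean $(x_{m^-},x_m)$, supported on the pairs in $Q_{m^-}\times Q_m$ that satisfy the ramping constraints between these nodes. By uniqueness, the marginals of $\nu_m$ are $\mu_{m^-}$ and $\mu_m$.

Draw $\hat x_1$ from $\mu_1$. Going down the tree, draw $\hat x_m$ from $\nu_m$ conditioned on the first component being $\hat x_{m^-}$. By induction $\hat x_m$ has distribution $\mu_m$, so $\hat x$ has mean $x$. Every outcome meets the loads and the ramping constraints on the edges. The capacity constraints and the ramping constraints at the root are integer bounds on single variables, so they hold too. Every outcome is therefore a rounding. The last claim follows as in Proposition~\ref{prop:det}.
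\end{proof}

For $G=4$, the $0/1$ vectors with sum $2$ form an octahedron, and $\mu_m$ is no longer unique. Different children of a node can then require different roundings of it. Section~\ref{sec:four} shows that this obstacle cannot be avoided.

\subsection{An $\Oe(N)$ Time Algorithm and an Extended Formulation}

\begin{theorem}\label{thm:three}
For every fixed fleet with $G\le3$, stochastic multi-UC can be solved in $\Oe(N)$ time, and the convex hull of its schedules has an extended formulation of size $\Oe(N)$.
\end{theorem}
\begin{proof}
Define $S_m(i)$ and $E_{mij}$ as before, with the factor $p_m$ included in $E_{mij}$. By Proposition~\ref{prop:three}, the optimal cost is $F_1(i_0)$, where
\begin{equation}\label{belltree}
F_m(i)=\min_{j\in S_m(i)}\Big\{E_{mij}+\sum_{k:\,k^-=m}F_k(j)\Big\}.
\end{equation}
This takes $\Oe(|\Se|^2N)$ steps. The formulation is \eqref{ef} with $m$ and $m^-$ in place of $t$ and $t-1$. The proof of Theorem~\ref{thm:det} applies, with the random states drawn from the root downwards.
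\end{proof}

\section{Stochastic Multi-UC with Four Generators}\label{sec:four}

The hard instances are built in three steps. We first use the load to impose bounds on individual outputs. We then combine these bounds into linear inequalities. Finally, we use the inequalities to store a real number in the outputs and compute with it.

Section~\ref{sec:markov} needs the same construction with cycles and with more generators. We therefore work with $n+1$ generators, $n\ge3$, and with finite rooted directed graphs, in which loops and parallel arcs are allowed. The \emph{unfolding} of such a graph is the possibly infinite tree whose nodes are the walks starting at the root. A node inherits the data of the last vertex of its walk. A \emph{load graph} has an integer load at each vertex. It is \emph{feasible} if its unfolding has a schedule. A scenario tree is its own unfolding. We write $e_g$ for the unit vectors of $\R^n$ and $\one$ for the all-ones vector.

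\subsection{A Fleet That Can Enforce Bounds}

A \emph{ramp system} of dimension $n$ is a finite rooted directed graph with the following data. Each arc has a positive integer length. Each vertex has a list of \emph{basic constraints}
\[
w\cdot z\ge c,\qquad w\in\{\pm e_1,\dots,\pm e_n,\pm\one\},\quad c\in\Z,
\]
and at most one \emph{gap constraint}
\[
\one\cdot z=c\quad\text{or}\quad\one\cdot z\le c-4,\qquad c\in\Z .
\]
A \emph{solution} assigns a vector $z\in\R^n$ to each node of the unfolding, so that the constraints hold and $\|z'-z\|_\infty\le k$ along every arc of length $k$.

For an integer $D\ge1$, let
\[
W_g=4^{\,n+1-g}D,\qquad W=\sum_{g=1}^nW_g,\qquad P=2W+4,\qquad M=2W+P+1 .
\]
The fleet $\Fe(n,D)$ has $n$ \emph{slow} generators and one \emph{fast} generator:
\[
\begin{array}{llll}
\Clower_g=M-W_g,&\Cupper_g=\Vupper_g=M+W_g,&V_g=1&(g\le n),\\[2pt]
\Clower_{n+1}=4,&\Cupper_{n+1}=\Vupper_{n+1}=P,&V_{n+1}=P.&
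\end{array}
\]
All minimum-up and minimum-down times equal $1$.

\begin{lemma}\label{lem:fleet}
Fix $n$ and $D$. Consider a ramp system in which all lengths and all numbers $|c|$ are at most $D$. By subdividing arcs and attaching paths, it can be converted in linear time into a load graph for $\Fe(n,D)$, with loads in $[nM-W,\,nM+W+P]$, such that:
\begin{itemize}
\item[(a)] in every schedule, the vectors $z=(x_g-M)_{g\le n}$ form a solution of the ramp system;
\item[(b)] every solution with $\|z\|_\infty\le D$ at all nodes arises in this way;
\item[(c)] at a node with a gap constraint, the fast generator is offline exactly when $\one\cdot z=c$.
\end{itemize}
If there are no gap constraints, then (a) and (b) also hold when $\Clower_{n+1}=0$ and all generators must be online.
\end{lemma}
\begin{proof}
Without one slow generator, the capacity of the fleet is at most $(n-1)M+W+P<nM-W$. So all slow generators are online at all nodes. Write each load as $nM+\delta$. A schedule then amounts to choosing at each node a vector $z$ in the box $B=\prod_g[-W_g,W_g]$ such that
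\[
x_{n+1}=\delta-\one\cdot z\in\{0\}\cup[4,P],
\]
with $\|z'-z\|_\infty\le1$ on each edge. The value $\delta=W+4$ is \emph{neutral}: it permits every $z\in B$.

A vertex with a gap constraint receives $\delta=c$. This enforces the gap constraint and gives (c). It imposes nothing else on vectors with $\|z\|_\infty\le D$, because $(n+1)D\le W$. Every other vertex is neutral unless stated otherwise below. An arc of length $k$ becomes a path of $k$ arcs. Two points of $B$ can be joined along a path of $k$ arcs with neutral interior vertices exactly when their distance in $\|\cdot\|_\infty$ is at most $k$.

It remains to attach one path for each basic constraint. In each case we check that the path forces the constraint, and that it can be served from every $z$ with $\|z\|_\infty\le D$ that satisfies the constraint.

\emph{Case 1: $\one\cdot z\ge c$.} Attach a child with $\delta=c+n+P$. Its vector $z'$ satisfies $\one\cdot z'\ge c+n$, so $\one\cdot z\ge c$. Conversely, take $z'=z+\one$. Then $x_{n+1}=P-(\one\cdot z-c)\in[4,P]$.

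\emph{Case 2: $\one\cdot z\le c$.} Attach a child with $\delta=c-n$. Then $\one\cdot z'\le c-n$, so $\one\cdot z\le c$. Conversely, let $\epsilon=c-\one\cdot z\ge0$. If $\epsilon\ge4$, take $z'=z-\one$, which gives $x_{n+1}=\epsilon$. If $\epsilon<4$, take $z'=z-(1-\epsilon/n)\one$, which gives $x_{n+1}=0$.

\emph{Case 3: $z_g\ge c$.} Define two points of $B$:
\begin{align*}
a&=(\underbrace{0,\dots,0}_{g-1},\ c+W_g/2,\ W_{g+1},\dots,W_n),\\
b&=(\underbrace{-2W_g,\dots,-2W_g}_{g-1},\ -W_g,\ -W_{g+1},\dots,-W_n).
\end{align*}
Attach a path of $W_g/2$ arcs ending at a vertex with $\delta=\one\cdot a+P$. Continue it by $2W_g$ arcs, ending at a vertex with $\delta=\one\cdot b$. Let $z'$ and $z''$ be the vectors at these two vertices.

We have $\one\cdot z''\le\one\cdot b$, and $z''_h\ge b_h$ for $h\ge g$. Hence $\sum_{h<g}z''_h\le-2(g-1)W_g$, and the ramping limits give $\sum_{h<g}z'_h\le0$. We also have $\one\cdot z'\ge\one\cdot a$, and $z'_h\le a_h$ for $h>g$. It follows that $z'_g\ge c+W_g/2$, and so $z_g\ge c$.

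Conversely, take $z'=a$ and $z''=b$, where the fast generator produces $P$ and $0$, respectively. Clearly $\|b-a\|_\infty\le2W_g$. Also $\|a-z\|_\infty\le W_g/2$, since $0\le z_g-c\le2D\le W_g/2$ and $W_h+D\le W_g/2$ for $h>g$.

\emph{Case 4: $-z_g\ge c$.} Use the points $-a$ and $-b$, with $\delta=-\one\cdot a$ and $\delta=-\one\cdot b+P$. At the two marked vertices, this is Case 3 under the substitution $z\mapsto-z$, $x_{n+1}\mapsto P-x_{n+1}$. The argument carries over, because its first half used only $0\le x_{n+1}\le P$ and its second half used only the values $0$ and $P$.

In all four cases, forcing the constraint used only $0\le x_{n+1}\le P$. This proves the last sentence of the lemma.
\end{proof}

\subsection{Enforcing Linear Inequalities}

Call $w\in\Z^n$ \emph{testable} if, for all integers $c$ and $R\ge1$, there is a ramp system on a finite tree, without gap constraints, such that
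\begin{itemize}
\item[(i)] the root vector of every solution satisfies $w\cdot z\ge c$, and
\item[(ii)] every $z$ with $w\cdot z\ge c$ and $\|z\|_\infty\le R$ is the root vector of a solution.
\end{itemize}
We \emph{impose $w\cdot z\ge c$ with radius $R$} at a vertex by identifying that vertex with the root of this tree. The vectors $\pm e_g$ and $\pm\one$ are testable. If $w$ is testable then so is $-w$, by the symmetry $z\mapsto-z$.

\begin{lemma}\label{lem:test}
For $n\ge3$, every nonzero $w\in\Z^n$ with at least one zero entry is testable.
\end{lemma}
\begin{proof}
We first prove a cancellation rule:
\begin{equation}\label{rule}
\text{if $v$ and $v'$ are testable and $v_h=-v'_h\ne0$ for some $h$, then $w=v+v'$ is testable.}
\end{equation}
Given $c$ and $R$, let $k=R\|v'\|_1$, and let $\sigma\in\{-1,0,1\}^n$ be the sign vector of $w$. Note that $\sigma_h=0$. Give the root one child, along an arc of length $k$. At the child impose, with radius $R+k$,
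\[
v\cdot z'\ge c+k\,v\cdot\sigma,\qquad v'\cdot z'\ge k\,v'\cdot\sigma .
\]
The sum of these inequalities is $w\cdot z'\ge c+k\|w\|_1$. Since $\|z'-z\|_\infty\le k$, this gives (i). For (ii), put $\tau=-(v'\cdot z)/v'_h$ and $z'=z+k\sigma+\tau e_h$. Then $|\tau|\le k$, so $\|z'-z\|_\infty\le k$. Moreover $v'\cdot z'=k\,v'\cdot\sigma$ and $v\cdot z'=w\cdot z+k\,v\cdot\sigma$. This proves \eqref{rule}.

Starting from $\one$ and adding vectors $-e_h$, we see that all nonzero $0/1$ vectors are testable. Next, $ae_i\pm e_j$ is testable for all $i\ne j$ and all integers $a\ge0$. This is clear for $a=0$. With a third index $h$, the induction step is
\begin{align*}
(a+1)e_i+e_j&=(ae_i-e_h)+(e_i+e_j+e_h),\\
(a+1)e_i-e_j&=\big((a+1)e_i+e_h\big)+(-e_j-e_h).
\end{align*}
Negation covers $a<0$.

Finally, we use induction on the number of entries of $w$ outside $\{0,1\}$. If $w_h=0$ and $w_i\notin\{0,1\}$, then
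\[
w=(w-w_ie_i+e_h)+(w_ie_i-e_h).
\]
The first summand has a zero in position $i$ and fewer entries outside $\{0,1\}$. So \eqref{rule} applies.
\end{proof}

After clearing denominators, we can impose any rational inequality or equation that omits a coordinate. The next gadget carries exact values from one vertex to another. Let $w\cdot z=c$ be such an equation with integer data. A \emph{hold} of this equation is a path of two arcs of length $R$. On its three vertices we impose, with radius $2R$,
\[
w\cdot z^0=c,\qquad w\cdot z^1=c+R\|w\|_1,\qquad w\cdot z^2=c .
\]

\begin{lemma}\label{lem:hold}
In every solution of a hold, $z^2_g=z^0_g$ whenever $w_g\ne0$. Conversely, any $z^0,z^2\in[-R,R]^n$ that satisfy $w\cdot z=c$ and agree on the support of $w$ extend to a solution with $\|z^1\|_\infty\le2R$.
\end{lemma}
\begin{proof}
On each arc, $w\cdot z$ changes by the largest possible amount. So if $w_g\ne0$, then $z^1_g=z^0_g+R\operatorname{sign}(w_g)$ and $z^2_g=z^1_g-R\operatorname{sign}(w_g)$. For the converse, define $z^1_g$ by this formula on the support of $w$, and put $z^1_g=0$ elsewhere.
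\end{proof}

\subsection{Simulating Register Programs}

A \emph{program with $r$ registers} is a finite rooted directed graph in which each vertex has a bounded \emph{test} $\Theta\subseteq\R^r$ and each arc has an \emph{instruction} $\Phi\subseteq\R^r\times\R^r$. A \emph{run} assigns a value $s\in\R^r$ to each node of the unfolding, so that $s\in\Theta$ at each node and $(s,s')\in\Phi$ on each edge. Thus all outgoing arcs must be served, while $s'$ may be chosen among the values that the instruction allows.

For one register, we allow as tests the compact intervals with rational endpoints. We allow three kinds of instructions:
\begin{itemize}
\item[(I1)] $s'=\lambda s+\mu$, with $\lambda,\mu$ rational and $\lambda\ne0$;
\item[(I2)] $s'-s\in\{-1,1\}$;
\item[(I3)] $s'-s\in\{-1\}\cup[0,1]$.
\end{itemize}

\begin{proposition}\label{prop:one}
For every finite set $\Le$ of such tests and instructions, there is a $D$ with the following property. Every one-register program over $\Le$ can be converted in linear time into a load graph for the four-generator fleet $\Fe(3,D)$ such that:
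\begin{itemize}
\item[(a)] the loads come from a fixed finite set, trees become trees, and acyclic graphs become acyclic graphs;
\item[(b)] the runs are exactly the values of $x_1-M$ that schedules take at the nodes corresponding to program vertices;
\item[(c)] each arc of type (I2) has a vertex at which $y_4=1$ if $s'=s+1$, and $y_4=0$ if $s'=s-1$.
\end{itemize}
\end{proposition}
\begin{proof}
Choose an integer $R$ such that $R\ge3|s|+1$ for every $s$ in every test of $\Le$. We build a ramp system of dimension $3$. At each program vertex we impose $z_1=z_2$ and $z_1\in\Theta$, with radius $2R$. The register is $s=z_1$. Each program arc is replaced by a path, on which consecutive holds share an end vertex. The path starts and ends with a hold of $z_1=z_2$, so it adds no new constraint at the program vertices. We use Lemma~\ref{lem:hold} throughout.

\emph{Instruction (I1).} Use holds of the four equations
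\[
z_1=z_2,\qquad z_3=\lambda z_1+\mu,\qquad z_2=z_3,\qquad z_1=z_2 .
\]
Each of them involves exactly two coordinates. With $s'=\lambda s+\mu$, the vectors at the three shared vertices are forced to be
\[
(s,s,s'),\qquad(s,s',s'),\qquad(s',s',s'),
\]
and the last hold delivers $s'$. Conversely, these vectors extend to a solution.

\emph{Instructions (I2) and (I3).} Let $\alpha=1$ for (I2) and $\alpha=2$ for (I3). First use holds of
\[
z_1=z_2,\qquad z_1=z_3,\qquad z_2=\alpha z_1 .
\]
They lead through $(s,s,s)$ and $(s,\alpha s,s)$ to $(s,\alpha s,\zeta)$, where any $\zeta\in[-R,R]$ is possible. Continue along one arc of length $1$ to a vertex with the gap constraint $c=\alpha+1$. From that vertex, use holds of
\[
z_3=-(\alpha+1)z_1,\qquad z_1=z_2 .
\]
These two holds deliver, as the new value $s'$, the first coordinate at the gap vertex. The vector at the gap vertex therefore has the form
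\[
\big(s',\ \alpha s+\eta,\ -(\alpha+1)s'\big),\qquad s'=s+\Delta,\quad|\Delta|\le1,\quad|\eta|\le1 .
\]
The unit arc places no further restriction on $(\Delta,\eta)$, since we may take $\zeta=-(\alpha+1)s'$. The coordinates sum to $\eta-\alpha\Delta$, so the gap constraint reads
\[
\eta-\alpha\Delta=\alpha+1\qquad\text{or}\qquad\eta-\alpha\Delta\le\alpha-3 .
\]
The first alternative means $(\Delta,\eta)=(-1,1)$. The second holds for some $\eta\in[-1,1]$ exactly when $\Delta\ge2/\alpha-1$. So the possible values of $\Delta$ are $\{-1,1\}$ for $\alpha=1$, and $\{-1\}\cup[0,1]$ for $\alpha=2$.

Thus every solution of the ramp system gives a run. Conversely, every run extends to a solution, with $z_3=0$ at the program vertices, whose norm is at most $2R$ outside the trees of Lemma~\ref{lem:test}. Inside such a tree the norm is at most $2R$ plus the total length of the tree. The set $\Le$ gives rise to only finitely many different trees. Hence one number $D$, depending only on $\Le$, bounds all these norms, all lengths and all constants. Lemma~\ref{lem:fleet} now gives (a), (b) and (c).
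\end{proof}

We use two composite instructions. Applying $s\mapsto2s/\beta$, then (I2), then $s\mapsto\beta(s+1)/2$ gives
\[
s\leftarrow s+\{0,\beta\},
\]
which adds either $0$ or $\beta$. Applying $s\mapsto s/\beta$, then (I3), then $s\mapsto\beta(s+1)$ gives
\[
s\leftarrow s+\beta\Gamma,\qquad\Gamma=\{0\}\cup[1,2].
\]
A vertex with no stated test has the test $[-20,20]$, which all runs constructed below satisfy. The one-register programs in this paper use only finitely many tests and instructions in total. We let $\Fe_4$ be the fleet that Proposition~\ref{prop:one} provides for this set.

\subsection{NP-Completeness and a Lower Bound for Extended Formulations}

The extension complexity of a polytope is the least number of inequalities in a linear system that projects onto it. We use a theorem of G\"o\"os, Jain and Watson \cite[Theorem 1 and the remark after it]{GJW}: there is a family of bounded-degree graphs on $\nu$ vertices whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$.

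\begin{theorem}\label{thm:np}
For the fixed four-generator fleet $\Fe_4$ and loads from a fixed finite set, the following hold.
\begin{itemize}
\item[(a)] Deciding whether a scenario tree has a schedule is NP-complete.
\item[(b)] For infinitely many $N$, there is a scenario tree with $N$ nodes for which the convex hull of the schedules has extension complexity $2^{\Omega(\sqrt N/\log N)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $A\in\{0,1\}^{I\times J}$. We give a program on a tree of size $\Oe(IJ)$ that chooses $b\in\{0,1\}^J$ and checks $Ab=\one$.

The root has the test $s=0$. For $j=J,J-1,\dots,1$, apply $s\leftarrow s+\{0,1\}$ and then $s\leftarrow s/4$. Let $b_j$ be the amount added in step $j$. Put
\[
\tau_j=\sum_{k>j}b_k4^{\,j-k}\in[0,1/3),\qquad\text{so that}\qquad4\tau_{j-1}=b_j+\tau_j .
\]
At the end of this path the register equals $\tau_0$. There we attach one branch for each row $i$. The branch performs the following steps for $j=1,\dots,J$.
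\begin{enumerate}
\item Apply $s\leftarrow4s$.
\item If $A_{ij}=0$, apply $s\leftarrow s+\{0,-1\}$. At the resulting vertex, attach a side branch that applies $s\leftarrow s+\{0,-4\}$ and ends with the test $[0,1/3]$.
\item Apply $s\leftarrow s+\{0,-3\}$, followed by the test $[0,4/3]$.
\end{enumerate}
For $j=J$, the test in step 3 is replaced by $s=1$.

Let $\kappa_j=\sum_{k\le j}A_{ik}b_k$. Suppose that round $j$ begins with $s=\kappa_{j-1}+\tau_{j-1}$ and $\kappa_{j-1}\in\{0,1\}$, as is the case for $j=1$. After step 1, $s=4\kappa_{j-1}+b_j+\tau_j$. The fractional part remains $\tau_j$ for the rest of the round. The side branch of step 2 can be served exactly when the integer part of its input is $0$ or $4$, that is, exactly when step 2 subtracts $b_j$. So the integer part before step 3 is $4\kappa_{j-1}+A_{ij}b_j$. Step 3 must send the integer parts $0,1,4$ to $0,1,1$, respectively, and it fails on $5$. Hence the test $[0,4/3]$ can be met if and only if $\kappa_j\le1$, and then $s=\kappa_j+\tau_j$. Since $\tau_J=0$, the whole branch can be served if and only if $\kappa_J=1$.

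By Proposition~\ref{prop:one}, we obtain a scenario tree with $\Oe(IJ)$ nodes. It has $J$ nodes at which the statuses of generator $4$, taken over all schedules, form exactly the set $\{b\in\{0,1\}^J:Ab=\one\}$.

(a) Deciding whether this set is nonempty is the NP-complete exact cover problem \cite{Karp}. For membership in NP, guess $y$ and $u$ and solve a linear program.

(b) Take a graph from \cite{GJW} with $\nu$ vertices. Introduce a variable for each vertex and each edge, and the equation $b_v+b_{v'}+b_{vv'}=1$ for each edge $vv'$. The convex hull of the schedules then projects onto the stable set polytope of the graph. Projection does not increase extension complexity. Since the degrees are bounded, $I$ and $J$ are $\Oe(\nu)$, and so $N=\Oe(\nu^2)$.
\end{proof}

\begin{remark}
The program that starts with $s=1$ and halves the register $j$ times gives a feasible tree with $\Oe(j)$ nodes in which every schedule has $x_1=M+2^{-j}$ at some node. So for $\Fe_4$ no finite set of outputs suffices, even for feasibility.
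\end{remark}

\begin{remark}\label{rem:approx}
Theorem~\ref{thm:np} concerns exact ramping limits. Given any schedule and an integer $K\ge1$, round the outputs at each node separately to adjacent multiples of $1/K$, keeping their sum and not increasing the cost. This is possible by Lemma~\ref{lem:flow} with one period, and it exceeds the ramping limits by at most $1/K$. For a fixed fleet and a feasible tree, recursion \eqref{belltree} on this grid therefore finds, in $\Oe(K^{2G}N)$ time, a solution of at most the optimal cost with ramping violations of at most $1/K$.
\end{remark}

\section{Stochastic Multi-UC with Markovian Load}\label{sec:markov}

A load graph with positive transition probabilities on its arcs is a finite Markov chain. The operator observes the current vertex. The graph is feasible exactly when some nonanticipative policy meets the load with probability one. A vertex without outgoing arcs can be given a loop. This does not affect feasibility, because the fleet can always keep its outputs unchanged.

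The \emph{infinite-horizon problem} asks whether a given load graph is feasible. The \emph{finite-horizon problem} asks the same question for the first $T$ levels of the unfolding, with $T$ given in unary. It includes the feasibility problem for acyclic load graphs.

\subsection{Polynomial Time Algorithms for Three Generators}

\begin{theorem}\label{thm:markov3}
For every fixed fleet with $G\le3$, the finite-horizon and infinite-horizon problems can be solved in polynomial time.
\end{theorem}
\begin{proof}
With zero costs, the value $F_m(i)$ in \eqref{belltree} depends on $m$ only through its period and its vertex. This solves the finite-horizon problem.

If the whole unfolding has a schedule, then by Proposition~\ref{prop:three} each finite truncation has one with integer outputs. By K\"onig's lemma, so does the whole unfolding. Start with all pairs $(v,i)$ of a vertex and a state. Repeatedly delete a pair $(v,i)$ if, for some arc $(v,v')$, no pair $(v',j)$ with $j\in S_{v'}(i)$ remains. The surviving pairs are those from which the load can be met forever with integer outputs. So the graph with root $v_0$ is feasible if and only if $(v_0,j)$ survives for some $j\in S_{v_0}(i_0)$.
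\end{proof}

\subsection{Undecidability for Four Generators}

A two-counter machine has finitely many lines and two counters $a,b\in\Z_{\ge0}$. A line either halts, or increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. It is undecidable whether a given machine halts when started with $a=b=0$ \cite{Minsky}. We encode the counters as $2^{-a}3^{-b}$ and let an opponent check claims about them. Both ideas are used for weighted timed games in \cite{BBM}.

\begin{theorem}\label{thm:undec}
For the fixed four-generator fleet $\Fe_4$ and loads from a fixed finite set, the finite-horizon problem is PSPACE-hard and the infinite-horizon problem is undecidable.
\end{theorem}
\begin{proof}
\emph{Finite horizon.} Deciding a sentence $Q_Jb_J\cdots Q_1b_1\,(Ab=\one)$, with quantifiers $Q_j$ over $\{0,1\}$ and a $0/1$ matrix $A$, is PSPACE-hard. This follows from quantified 3-CNF by a standard gadget in the style of \cite{Schaefer}. Express negation by $b+\bar b=1$, and a clause $l_1\vee l_2\vee l_3$ by
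\[
\bar l_1+c_1+c_2=1,\qquad l_2+c_2+c_3=1,\qquad\bar l_3+c_3+c_4=1,
\]
with all new variables existential and innermost. Now take the program in the proof of Theorem~\ref{thm:np}. For each universal variable, replace $s\leftarrow s+\{0,1\}$ by two parallel arcs with the instructions $s'=s$ and $s'=s+1$. The resulting acyclic program has a run if and only if the sentence is true. Proposition~\ref{prop:one} completes the reduction.

\emph{Infinite horizon.} For a program vertex $v$, let $K(v)$ be the set of values from which the program rooted at $v$ has a run. Certain vertices will be called \emph{main}. Their tests are contained in $[0,1]$. Each main vertex $v$ is of one of the following types, where $v_1$ and $v_2$ are main vertices.
\begin{itemize}
\item \emph{Constants.} The test $s=0$ gives $K(v)=\{0\}$. The instruction $s\leftarrow s+\{0,-1\}$ followed by the test $s=0$ gives $K(v)=\{0,1\}$.
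\item \emph{Scaling.} An arc to $v_1$ with $s'=\lambda s$, where $\lambda\in\{2,3,1/2,1/3\}$, gives $K(v)=\langle\lambda\rangle K(v_1)$. Here $\langle\lambda\rangle X=\{s\in[0,1]:\lambda s\in X\}$.
\item \emph{Intersection.} Arcs with $s'=s$ to $v_1$ and $v_2$ give $K(v)=K(v_1)\cap K(v_2)$.
\item \emph{Union.} Apply $s\leftarrow s+\{0,4\}$ and then branch. One branch applies $s\leftarrow s-3\Gamma$ and enters $v_1$. The other applies $s\leftarrow s-4$, then $s\leftarrow s+3\Gamma$, and enters $v_2$.
\end{itemize}
Consider the last type, with input $s\in[0,1]$. If $0$ is added, the test at $v_1$ forces $v_1$ to receive $s$, while $v_2$ can be sent $0$ because $(4-s)/3\in[1,2]$. If $4$ is added, $v_2$ must receive $s$, while $v_1$ can be sent $0$ because $(s+4)/3\in[1,2]$. In particular, giving the value $0$ to all main vertices extends to a run, even if the program has cycles. So $0\in K(v)$ for every main vertex $v$. It follows that the last type gives $K(v)=K(v_1)\cup K(v_2)$.

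Given a two-counter machine, consider the equations
\[
Z_2=\{0,1\}\cup\langle2\rangle Z_2,\qquad
Z_3=\{0,1\}\cup\langle3\rangle Z_3,\qquad
Z=\{0,1\}\cup\langle2\rangle Z\cup\langle3\rangle Z,
\]
together with one equation for each line $q$:
\[
K_q=\begin{cases}
\{0\}&\text{for ``halt'',}\\
\langle1/2\rangle K_{q'}&\text{for ``increment $a$ and go to $q'$'',}\\
(Z_3\cap K_{q'})\cup\langle2\rangle(Z\cap K_{q''})&\text{for ``if $a=0$ go to $q'$, else decrement $a$ and go to $q''$''.}
\end{cases}
\]
For lines that use counter $b$, exchange $2$ and $3$. Create one main vertex for each subexpression, with each variable pointing to the vertex of its right-hand side. The sets $K(v)$ then satisfy these equations. Add a root with the test $s=1$ and an arc with $s'=s$ to the vertex of the first line.

A positive number leaves $[0,1]$ after finitely many doublings or triplings. So the first three equations force
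\[
Z_2=\{0\}\cup\{2^{-a}\},\qquad Z_3=\{0\}\cup\{3^{-b}\},\qquad Z=\{0\}\cup\{2^{-a}3^{-b}\},
\]
with $a$ and $b$ ranging over $\Z_{\ge0}$. For the code $s=2^{-a}3^{-b}$, unique factorization shows that $s\in Z_3$ if and only if $a=0$, and $2s\in Z$ if and only if $a\ge1$. Hence, if one step of the machine leads from line $q$ and code $s$ to line $q^+$ and code $s^+$, then $s\in K_q$ if and only if $s^+\in K_{q^+}$.

If the machine halts, it does so with a positive code, which is not in $\{0\}$. So the program has no run. If the machine does not halt, we follow its computation along one infinite path of the unfolding. At each union we pass the code to the branch that the machine takes, and $0$ to the other branch. Every subtree leaving this path then receives either $0$, or a code that belongs to the relevant set $Z_2$, $Z_3$ or $Z$. So all these subtrees have runs, and the program has a run.

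By Proposition~\ref{prop:one}, the resulting load graph is feasible for $\Fe_4$ if and only if the machine never halts.
\end{proof}

\begin{remark}
By compactness, an infeasible load graph is already infeasible for some finite horizon. Theorem~\ref{thm:undec} implies that no computable function of the size of the graph bounds this horizon.
\end{remark}

\begin{remark}
The difficulty comes from nonanticipativity. By Proposition~\ref{prop:det}, the finite load sequences that a fixed fleet can serve form a regular language. So for every fixed fleet, one can decide in linear time whether each scenario of a load graph can be served with perfect foresight.
\end{remark}

\subsection{Larger Fixed Fleets}

With more generators we can hold several registers at once. We now allow as instructions all rational polyhedra in $\R^r\times\R^r$. We allow as tests all rational polytopes in $\R^r$, possibly with \emph{binary conditions} $s_i\in\{0,1\}$.

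\begin{proposition}\label{prop:many}
For every finite set of such tests and instructions there is a fleet of $2r+3$ generators with the following property. Every program over this set can be converted in linear time into a load graph that is feasible if and only if the program has a run. Acyclic programs become acyclic graphs. If there are no binary conditions, the fleet can be taken to be always online.
\end{proposition}
\begin{proof}
Let $n=2r+2$, and write $z=(s,s_0,\tilde s,\tilde s_0)$ with $s,\tilde s\in\R^r$. Let $E$ be the equation $s_0+\sum_{i=1}^rs_i=0$, and let $\tilde E$ be the corresponding equation for $(\tilde s,\tilde s_0)$. A hold of $E$ preserves $s$ and leaves $(\tilde s,\tilde s_0)$ free, and symmetrically for $\tilde E$.

At a program vertex, impose $E$ and the inequalities of its test. Replace an instruction $\Phi$ by holds of $E$, $\tilde E$ and $E$, in this order. Impose $(s,\tilde s)\in\Phi$ at the first shared vertex and $s=\tilde s$ at the second. This path realizes $\Phi$.

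For a binary condition on $s_i$, attach a hold of $E$. At its last vertex impose $\tilde s=0$, $\tilde s_0=-4s_i$, $s_i\le1$, and the gap constraint with $c=0$. There $\one\cdot z=-4s_i$, so these constraints say that $s_i\in\{0,1\}$.

Every linear constraint used here omits a coordinate, so Lemma~\ref{lem:test} applies. The tests are bounded, so $R$ and $D$ can be chosen as in the proof of Proposition~\ref{prop:one}. Now apply Lemma~\ref{lem:fleet}.
\end{proof}

We use a theorem of Rote \cite[Theorem 1(b)]{Rote}. There are six fixed rational stochastic $7\times7$ matrices $H_1,\dots,H_6$ for which the following question is undecidable: given a rational probability row vector $\pi$, does some product of these matrices satisfy $\pi H_{k_1}\cdots H_{k_m}e_1>1/7$?

\begin{theorem}\label{thm:large}
\begin{itemize}
\item[(a)] There is a fixed fleet of $19$ generators for which the infinite-horizon problem is undecidable when all generators are required to be online at all times.
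\item[(b)] There is a fixed fleet for which the finite-horizon problem is NEXPTIME-complete.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Use eight registers, with $s_1,\dots,s_7\in[0,1]$ and $s_8\in[-1,1]$ at every vertex. The root has the test $s_8=0$. We first force $s_i=\pi_i$ for $i=1,\dots,7$ in turn. Write $\pi_i=\alpha/\beta$ with integers $0\le\alpha\le\beta$, $\beta\ge1$, and let $\alpha=\sum_{j<J}\alpha_j2^j$ and $\beta=\sum_{j<J}\beta_j2^j$ be the binary expansions. For $j=0,\dots,J-1$, apply
\[
s_8\leftarrow(s_8+\beta_js_i-\alpha_j)/2,
\]
keeping the other registers fixed. The register $s_8$ stays in $[-1,1]$ and ends at $2^{-J}(\beta s_i-\alpha)$. So the test $s_8=0$ forces $s_i=\pi_i$.

This path leads to a vertex with the test $s_1\le1/7$ and six loops. Loop $k$ multiplies the row vector $(s_1,\dots,s_7)$ by $H_k$. The program has a run if and only if no product exceeds $1/7$. Its tests and instructions come from a finite set that does not depend on $\pi$, and it has no binary conditions. Apply Proposition~\ref{prop:many} with $r=8$.

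(b) For membership, write out the exponentially large scenario tree, guess the binary variables, and solve a linear program.

For hardness, fix a nondeterministic one-tape Turing machine that accepts a NEXPTIME-complete language within $2^{p}$ steps, where $p$ is a polynomial in the input length. Let its accepting state repeat forever. We use the usual encoding of configurations by real numbers \cite{Moore,KCG}. Number the tape symbols $0,\dots,\beta-1$, with $0$ as the blank. Encode a half-tape $a_1a_2\cdots$ as $\rho=\sum_ia_i(2\beta)^{-i}\in[0,1/2)$. Then $a_1=a$ if and only if $2\beta\rho\in[a,a+1/2]$. Removing a known first symbol and prepending a symbol are affine maps of $\rho$.

A configuration is encoded by a point $\xi\in\R^3$, consisting of the number of the machine state and the two half-tapes. Each transition, for given first symbols of the two half-tapes, acts as an affine map on a box. So there is a fixed finite union $\Psi\subseteq\R^3\times\R^3$ of rational polytopes with this property: if $\xi$ encodes a configuration, then $(\xi,\xi')\in\Psi$ if and only if $\xi'$ encodes one of its successors. A finite union of rational polytopes is the projection of a rational polytope with binary conditions \cite{Balas}.

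The program has registers for three points $\xi,\xi',\xi''$ and for the auxiliary variables of this description, all in a fixed, sufficiently large box. It follows Savitch's midpoint recursion \cite{Savitch}. Vertex $v_0$ has one instruction, which keeps $(\xi,\xi')$ and chooses the auxiliary registers freely, followed by the test that describes $\Psi$. For $j\ge1$, vertex $v_j$ has one instruction, which keeps $(\xi,\xi')$ and chooses $\xi''$ freely. It is followed by two parallel arcs to $v_{j-1}$, which replace $(\xi,\xi')$ by $(\xi,\xi'')$ and by $(\xi'',\xi')$. By induction, $v_j$ has a run from $(\xi,\xi')$ if and only if this pair lies in the $2^j$-fold composition of $\Psi$.

An initial path builds the starting configuration in $\xi$, one input symbol at a time. It then chooses $\xi'$ with the accepting state and enters $v_p$. Since $\xi$ encodes a configuration, so does every point of a $\Psi$-chain starting at $\xi$. This acyclic program of polynomial size therefore has a run if and only if the machine accepts. Its tests and instructions do not depend on the input, so Proposition~\ref{prop:many} applies.
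\end{proof}

Since $\mathrm{P}\ne\mathrm{NEXPTIME}$ by the time hierarchy theorem, part (b) rules out a polynomial time algorithm without any complexity assumption.

\section{Conclusion}

We determined how far the linear time algorithms and extended formulations of \cite{GPZ} extend to generators that share a load. They extend to every fixed fleet when the load is deterministic, and to three generators when it is stochastic. With four generators, a stochastic load can make the fleet compute. This leads to NP-completeness and superpolynomial extension complexity on scenario trees, and to undecidability for Markovian load.

Two limitations should be kept in mind. The constants in Theorems~\ref{thm:det} and~\ref{thm:three} are pseudo-polynomial in the generator data and exponential in $G$. The hard fleets have very large operating ranges, and the lower bounds concern exact feasibility (Remark~\ref{rem:approx}).

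Three questions remain open here. The first is the complexity of deterministic multi-UC when $G$ is fixed but the generator data are given in binary. The second is the exact complexity of the finite-horizon Markov problem for four generators, which is PSPACE-hard and lies in NEXPTIME. The third is the smallest always-online fleet with an undecidable infinite-horizon problem, which has between $4$ and $19$ generators.

\end{document}
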